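# Hölderian local error bound of order 1/(d+1) for generic d-parameter families of equations and inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the order of the Hölderian local error bound for generic families of problems $(x,F(x,p))\in G$. Here $G$ is a closed set definable in an o-minimal structure, and $F$ is a $C^{d+1}$ map that depends on $d\ge 1$ parameters $p$. After almost every perturbation of $F$ by a polynomial in $x$ of degree at most $d+1$, the bound holds with order $1/(d+1)$ at every solution and for every $p$. This order depends neither on the dimensions nor on $G$, and it is best possible already for square systems of equations. On compact sets, one constant serves for all $p$ and all connected sets of approximate solutions that contain a solution. For generic families we also obtain Kurdyka-Łojasiewicz exponents, Hölder continuity of continuous solution branches of square problems, and local convergence rates of the modified Levenberg-Marquardt method with a parameter proportional to the residual norm.

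**Keywords:** Hölderian local error bound, generic family, o-minimal structure, Levenberg-Marquardt method, convergence rate

**MSC 2020:** 49J53, 90C31, 65K05, 58K40

## 1 Introduction

The subject of this article is the problem

$$\text{find } x\in\mathbb R^n \text{ such that } (x,F(x))\in G, \tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^m$ is continuously differentiable with Jacobian $J$, and $G\subset\mathbb R^n\times\mathbb R^m$ is nonempty and closed. We write $X^*$ for the solution set, $\|\cdot\|$ for the Euclidean norm, and

$$R(x)=\operatorname{dist}\big((x,F(x)),G\big)$$

for the residual. The choice $G=\mathbb R^n\times\{0\}$ gives the nonlinear equations $F(x)=0$, with $R=\|F\|$. Products of sets give constrained equations, inequalities and conic constraints. If $N_C$ is the normal cone to a closed convex set $C$, the graph of $-N_C$ gives variational inequalities and complementarity problems.

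Error bounds underlie the local theory of the Levenberg-Marquardt (LM) method. When $\|F(x)\|$ dominates a multiple of $\operatorname{dist}(x,X^*)$, Yamashita and Fukushima [1] proved quadratic convergence, and Fan [2] proved cubic convergence for the two-step modified LM (MLM) method. Later work uses the following weaker condition.

**Definition 1.1.** Problem (1.1) has a Hölderian local error bound of order $\gamma\in(0,1]$ at $x^*\in X^*$ if, for some $c>0$,

$$c\operatorname{dist}(x,X^*)\le R(x)^\gamma\quad\text{for all } x \text{ near } x^*. \tag{1.2}$$

Ahookhosh et al. [3] and Wang and Fan [4] studied the LM method under (1.2), and Zheng, Chen, and Tang [5] studied the MLM method. Lee and Wright [6] use a similar condition for proximal Newton methods. These results take $\gamma$ as given. To interpret them, one needs to know when (1.2) holds and which orders occur.

The worst case is discouraging. For $C^\infty$ equations, (1.2) may fail for every $\gamma$. For polynomial systems, the general estimates of $\gamma$ are exponentially small in $n$ [7,8], and the quadratic map $(x_1^2,x_2^2-x_1,\dots,x_n^2-x_{n-1})$ admits no order above $2^{-n}$. Linear matrix inequalities can be just as bad [9], and linear problems over the exponential cone may have no Hölderian bound [10].

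At the other extreme, Sard's theorem and its extensions to tame problems [11,12] show that a single generic problem has order 1. But problems usually come in families, and degenerate members of a family cannot be removed by a small perturbation. Normal forms describe these members when there are few parameters and $G$ is simple; see [13] for one-parameter nonlinear programs. For square systems one can also estimate the order through the multiplicity of a zero. However, generic $d$-parameter families can contain zeros of corank $\lfloor\sqrt d\rfloor$, whose multiplicity is at least $2^{\lfloor\sqrt d\rfloor}$; see [14] for upper bounds.

We show that the number of parameters alone gives a sharp bound on the order. Let $G$ be definable in an o-minimal structure, for example semialgebraic, and let $F(x,p)$, $p\in\mathbb R^d$, be of class $C^{d+1}$. For almost every perturbation by a polynomial in $x$ of degree at most $d+1$, we prove the following.

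- Every member of the family satisfies (1.2) with $\gamma=1/(d+1)$ at every solution (Theorem 2.8). No larger order is possible in general (Proposition 2.9).
- On compact sets there is a constant $C$, independent of $p$, such that a connected set on which the residual is at most $\varepsilon$ either has diameter at most $C\varepsilon^{1/(d+1)}$ or lies within that distance of the solution set (Theorem 3.2).
- For equations, the MLM algorithm of [5] with $\lambda_k=\mu_k\|F(x_k)\|$ converges locally near every solution of every member. The rate is R-linear if $d=1$ and $O(k^{-1/(d-1)})$ if $d\ge2$ (Corollary 4.5). The rate theorem in [5] requires $\gamma>1/2$, so it does not cover these orders.

For $G=\mathbb R^n\times\{0\}$, our nondegeneracy condition is Kuo's criterion for the $v$-sufficiency of jets [15]. The idea of improving a jet by generic terms of higher degree goes back to Thom [16] and to Bochnak and Łojasiewicz [17]. The pointwise bound for smooth equations is therefore close to classical singularity theory. To our knowledge, the result for arbitrary definable $G$ and the uniform bound are new. We also use the dimension count for normal bundles [18], differentiation along definable curves [17,19], and a derivative estimate of Yomdin's type [20].

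Section 2 proves the error bound at each solution, and Section 3 proves the uniform bound. Section 4 treats the MLM method, and Section 5 concludes.

## 2 The error bound for generic families

In this section, we identify the Taylor polynomials that may prevent an error bound of order $1/j$. We then show that generic families avoid them when $j=d+1$.

**Assumption 2.1.** The set $G$ is nonempty, closed, and definable in an o-minimal structure on the real field.

This covers semialgebraic sets and sets defined with the help of the exponential function. The map $F$ need not be definable. We use the following standard facts [21,22], with $\dim\emptyset=-\infty$.

(O1) Sets obtained from definable sets by first-order formulas are definable. A definable set is a finite disjoint union of definable $C^1$ submanifolds.

(O2) Definable maps do not increase dimension. If the fibers of a definable map have dimension at most $k$, then the dimension of its domain exceeds that of its image by at most $k$. A nonempty definable set $A$ satisfies $\dim(\bar A\setminus A)<\dim A=\dim\bar A$.

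(O3) A definable family of nonempty sets has a definable selection.

(O4) A definable subset of $\mathbb R$ is a finite union of points and intervals. Given $k$ and a definable map on an interval, one can remove finitely many points so that, on each remaining interval, the map is $C^k$ and all coordinates of its derivatives of orders $0,\dots,k$ are monotone. In a definable family, the numbers of points and intervals are uniformly bounded.

Fix a partition of $G$ as in (O1), and call its members strata. For $G=\mathbb R^n\times\{0\}$ we use one stratum. Let $\mathcal N$ be the set of $q=(x,y,\xi,\eta)\in G\times\mathbb R^n\times\mathbb R^m$ such that $\|\eta\|=1$ and $(\xi,-\eta)$ is orthogonal at $(x,y)$ to the stratum through that point. The normal spaces of a stratum of dimension $s$ have dimension $n+m-s$. Hence $\mathcal N$ is definable and

$$\dim\mathcal N\le n+m-1. \tag{2.1}$$

For $q\in\mathcal N$, put

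$$w_F(q)=F(x)-y,\qquad g_F(q)=J(x)^T\eta-\xi .$$

Along a $C^1$ curve in $\mathcal N$ for which $(x,y)$ stays in one stratum, we have $\langle\xi,\dot x\rangle=\langle\eta,\dot y\rangle$, and therefore

$$\langle\eta,\dot w_F\rangle=\langle g_F,\dot x\rangle. \tag{2.2}$$

### 2.1 Properties of degenerate jets

**Definition 2.2.** Let $j\ge1$ be an integer. The map $F$ is $j$-degenerate at $\bar x$ if there are $q_k\in\mathcal N$ such that $r_k=\|x_k-\bar x\|$ satisfies

$$0<r_k\to0,\qquad w_F(q_k)=o(r_k^j),\qquad g_F(q_k)=o(r_k^{j-1}). \tag{2.3}$$

Let $\mathcal P_j$ be the space of polynomial maps $\mathbb R^n\to\mathbb R^m$ of degree at most $j$, and let $N_j=\dim\mathcal P_j$. Let $\mathcal H_j$ be the subspace of homogeneous maps of degree $j$. The $j$-jet of a $C^j$ map $F$ at $\bar x$ is $\mathcal J_jF(\bar x)=(\bar x,T)$, where $T\in\mathcal P_j$ is the Taylor polynomial of $h\mapsto F(\bar x+h)$. Then

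$$F(\bar x+h)-T(h)=o(\|h\|^j),\qquad J(\bar x+h)-T'(h)=o(\|h\|^{j-1}). \tag{2.4}$$

Thus $j$-degeneracy depends only on the $j$-jet. Let $B_j\subset\mathbb R^n\times\mathcal P_j$ be the set of $j$-degenerate jets, and let $\mathcal B_j$ be its closure. Both sets are definable by (O1). For $j\ge2$, truncation maps $B_j$ into $B_{j-1}$ and $\mathcal B_j$ into $\mathcal B_{j-1}$.

**Lemma 2.3.** *Under Assumption* 2.1, $\dim\mathcal B_j\le N_j-j$ *for all* $j\ge1$.

**Proof.** By (O2), it suffices to treat $B_j$. We use induction on $j$.

Let $(x,T)\in B_1$ with $T(h)=y+Ah$. Passing to a subsequence in (2.3), we find $\eta$ such that $(x,y,A^T\eta,\eta)\in\overline{\mathcal N}$. For a given point of $\overline{\mathcal N}$, the matrices with $A^T\eta=\xi$ form an affine space of dimension $mn-n$. By (2.1) and (O2),

$$\dim B_1\le(n+m-1)+(mn-n)=N_1-1 .$$

Now let $j\ge2$ and fix $(\bar x,T)\in B_{j-1}$. For $q\in\mathcal N$ with $x\ne\bar x$, write $h=x-\bar x$ and $r=\|h\|$. The points

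$$\Big(r,\ \frac hr,\ \eta,\ \frac{T(h)-y}{r^j},\ \frac{T'(h)^T\eta-\xi}{r^{j-1}}\Big)$$

form a definable set $E$ of dimension at most $n+m-1$. Define

$$\Lambda=\{(u,\eta,a,b):(0,u,\eta,a,b)\in\bar E\}.$$

Since $\{0\}\times\Lambda\subset\bar E\setminus E$, (O2) gives

$$\dim\Lambda\le n+m-2. \tag{2.5}$$

Suppose that $H\in\mathcal H_j$ and $(\bar x,T+H)\in B_j$. In (2.3), we may assume that $(x_k-\bar x)/r_k\to u$ and $\eta_k\to\eta$. The homogeneity of $H$ yields

$$\big(u,\eta,-H(u),-H'(u)^T\eta\big)\in\Lambda. \tag{2.6}$$

For fixed unit vectors $u$ and $\eta$, the linear map $H\mapsto(H(u),H'(u)^T\eta)$ has rank at least $m+n-1$. Indeed, for $a\in\mathbb R^m$ and $b\perp u$, it sends

$$H(h)=\langle u,h\rangle^j a+\langle u,h\rangle^{j-1}\langle b,h\rangle\,\eta$$

to $(a,\ j\langle a,\eta\rangle u+b)$. By (2.5), the maps $H$ that satisfy (2.6) for some $u,\eta$ therefore form a set of dimension at most

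$$(n+m-2)+\dim\mathcal H_j-(m+n-1)=\dim\mathcal H_j-1 .$$

Hence $\dim B_j\le\dim B_{j-1}+\dim\mathcal H_j-1\le N_j-j$. □

Next, let $F:\mathbb R^n\times\mathbb R^d\to\mathbb R^m$ be of class $C^{d+1}$, with $d\ge1$. Write $F_p=F(\cdot,p)$, and let $R_p$ and $X_p^*$ be the corresponding residual and solution set. We call the family *generic* if

$$\mathcal J_{d+1}F_p(x)\notin\mathcal B_{d+1}\quad\text{for all }(x,p). \tag{2.7}$$

Since $\mathcal B_{d+1}$ is closed, the validity of (2.7) on a compact set persists under $C^{d+1}$-small perturbations. The next lemma justifies the name. In it, $F+P$ denotes the family $F(x,p)+P(x)$.

**Lemma 2.4.** *Let Assumption* 2.1 *hold and let* $F$ *be a* $C^{d+1}$ *family,* $d\ge1$. *For Lebesgue almost every* $P\in\mathcal P_{d+1}$:

(a) *the family* $F+P$ *is generic;*

(b) *for* $1\le j\le d$, *the set of* $(x,p)$ *with* $\mathcal J_j(F_p+P)(x)\in\mathcal B_j$ *has Hausdorff dimension at most* $d-j$.

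**Proof.** Put $N=N_{d+1}$ and fix $1\le j\le d$. Write $\mathcal J_jF_p(x)=(x,T_{x,p})$ and $\mathcal V_j=\mathcal H_{j+1}\oplus\dots\oplus\mathcal H_{d+1}$. For $T\in\mathcal P_j$ and $V\in\mathcal V_j$, define $\Pi_j(p,x,T,V)\in\mathcal P_{d+1}$ by

$$\Pi_j(p,x,T,V)(z)=(T-T_{x,p}+V)(z-x).$$

The map $\Pi_j$ is $C^1$, because $F$ is $C^{j+1}$. Moreover, $\mathcal J_j(F_p+P)(x)=(x,T)$ if and only if $P=\Pi_j(p,x,T,V)$ for some $V$.

Partition $\mathcal B_j$ into finitely many definable $C^1$ manifolds $S$. By Lemma 2.3, each manifold $Z_S=\mathbb R^d\times S\times\mathcal V_j$ has dimension at most $N+d-j$. For a locally Lipschitz map from such a manifold to $\mathbb R^N$, almost every fiber has Hausdorff dimension at most $d-j$; this follows from Eilenberg's inequality [23, 2.10.25]. Projecting the fibers of $\Pi_j$ to $(x,p)$ proves (b).

For (a), take $j=d$. Let $H_{x,p}$ be the Taylor term of degree $d+1$ of $F_p$ at $x$. If $F+P$ is not generic, then $P\in\Pi_d(Z_S')$ for some $S$, where

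$$Z_S'=\{(p,x,T,V)\in Z_S:(x,\,T+V+H_{x,p})\in\mathcal B_{d+1}\}.$$

If $\dim Z_S<N$, this image has measure zero. Otherwise

$$\dim(S\times\mathcal H_{d+1})=N-d>\dim\mathcal B_{d+1}.$$

So the fiber of $\mathcal B_{d+1}$ over almost every point of $S$ is a null set in $\mathcal H_{d+1}$, and so are all its translates. By Fubini's theorem, the closed subset $Z_S'$ of the $N$-dimensional manifold $Z_S$ is null. Its image under the $C^1$ map $\Pi_d$ is null as well. □

### 2.2 The error bound at a solution

We return to a single map $F$ and put $\psi(x,y)=\|F(x)-y\|$.

**Lemma 2.5.** *Let Assumption* 2.1 *hold, and let* $0<\gamma\le1$, $\kappa>0$, *and* $x_0\in\mathbb R^n$. *Suppose that* $(x,y)$ *is a local minimizer on* $G$ *of* $\psi(x,y)^\gamma+\kappa\|x-x_0\|$ *and that* $\psi=\psi(x,y)>0$. *Then there is* $q=(x,y,\xi,\eta)\in\mathcal N$ *with*

$$w_F(q)=\psi\,\eta,\qquad\|g_F(q)\|\le\kappa\gamma^{-1}\psi^{1-\gamma}.$$

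**Proof.** Put $\eta=(F(x)-y)/\psi$ and $\beta=\kappa\gamma^{-1}\psi^{1-\gamma}$. Let $(\dot x,\dot y)$ be tangent to the stratum at $(x,y)$. Moving along the stratum in the directions $\pm(\dot x,\dot y)$ gives

$$|\langle\eta,J(x)\dot x-\dot y\rangle|\le\beta\|\dot x\|.$$

Thus the linear form $\langle\eta,J(x)\dot x-\dot y\rangle$ on the tangent space equals $\langle g,\dot x\rangle$ for some $g$ with $\|g\|\le\beta$. Take $\xi=J(x)^T\eta-g$. □

**Lemma 2.6.** *Let Assumption* 2.1 *hold. Suppose that* $F$ *is* $C^j$ *and not* $j$*-degenerate at* $x^*\in X^*$. *For* $q\in\mathcal N$, *put*

$$\rho(q)=\max\{\|x-x^*\|,\ \|w_F(q)\|^{1/j}\}.$$

*Then there are* $c_0,\delta_0>0$ *such that*

$$\|g_F(q)\|\ge c_0\,\rho(q)^{j-1}\quad\text{whenever }0<\rho(q)\le\delta_0\text{ and }w_F(q)\in\mathbb R\eta. \tag{2.8}$$

**Proof.** Otherwise there are $q_k\in\mathcal N$ with

$$0<\rho_k=\rho(q_k)\to0,\qquad w_F(q_k)\in\mathbb R\eta_k,\qquad g_F(q_k)=o(\rho_k^{j-1}).$$

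Changing the sign of $(\xi_k,\eta_k)$ if necessary, we have $w_F(q_k)=\|w_F(q_k)\|\eta_k$. We may also assume that $\|w_F(q_k)\|^{1/j}/\rho_k$ converges. If the limit were zero, then $\rho_k=\|x_k-x^*\|$ for large $k$, and $F$ would be $j$-degenerate. So the limit is positive.

Let $w$ and $g$ be the functions obtained from $w_F$ and $g_F$ when $F$ is replaced by its Taylor polynomial of degree $j$ at $x^*$. They are definable. By (2.4), they differ at $q_k$ from $w_F$ and $g_F$ by $o(\rho_k^j)$ and $o(\rho_k^{j-1})$, respectively. Hence there is $C>0$ such that, for every $\tau>0$, some $q\in\mathcal N$ satisfies

$$0<\|w\|\le\tau,\quad\|x-x^*\|\le C\|w\|^{1/j},\quad\Big\|\eta-\frac w{\|w\|}\Big\|\le\tau,\quad\|g\|\le\tau\|w\|^{1-1/j}. \tag{2.9}$$

By (O3), we can choose $q=q(\tau)$ definably. By (O4), for small $\tau$ this curve is $C^1$, the point $(x,y)$ stays in one stratum, the coordinates of $x$ and $w$ are monotone, and $\dot w\ne0$.

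The bounded definable function $\dot w/\|\dot w\|$ has a limit $e$ as $\tau\to0$. Since

$$w(\tau)=\int_0^\tau\dot w=(e+o(1))\int_0^\tau\|\dot w\|,$$

we have $w/\|w\|\to e$, and so $\eta\to e$. For small $\tau$, (2.2) and (2.9) now give

$$\tfrac12\|\dot w\|\le\langle\eta,\dot w\rangle=\langle g,\dot x\rangle\le\tau\|w\|^{1-1/j}\|\dot x\|.$$

Thus the derivative of $\|w\|^{1/j}$ is at most $2\tau\|\dot x\|$. Integrating and using the monotonicity of the coordinates of $x$, we obtain

$$\|w(\tau)\|^{1/j}\le2\tau\sqrt n\,\|x(\tau)-x^*\|\le2C\sqrt n\,\tau\,\|w(\tau)\|^{1/j}.$$

This is impossible for small $\tau$. □

**Lemma 2.7.** *Under the conditions of Lemma* 2.6, *put* $\gamma=1/j$. *There are* $\kappa,\delta>0$ *with the following property. Suppose that*

$$(x_0,y_0)\in G,\qquad\|x_0-x^*\|\le\delta,\qquad\psi_0=\psi(x_0,y_0)\le\delta,\qquad0\le t\le\psi_0^\gamma/\kappa.$$

*Then some* $(x,y)\in G$ *satisfies*

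$$\|x-x_0\|\le t,\qquad\psi(x,y)^\gamma\le\psi_0^\gamma-\kappa t. \tag{2.10}$$

*Moreover,* (1.2) *holds at* $x^*$ *with order* $1/j$.

**Proof.** Let $\kappa=c_0\gamma/2$, and choose $\delta$ so that $\delta+\delta^\gamma/\kappa\le\delta_0$ and $\delta^\gamma\le\delta_0$. Minimize $\psi^\gamma+\kappa\|x-x_0\|$ over the points of $G$ with $\|x-x_0\|\le t$. The sublevel sets are compact, so a minimizer $(x,y)$ exists, and its value is at most $\psi_0^\gamma$.

If $\psi(x,y)=0$ or $\|x-x_0\|=t$, then (2.10) holds. Otherwise Lemma 2.5 gives $q\in\mathcal N$ with $w_F(q)=\psi\eta$ and $\|g_F(q)\|\le\frac{c_0}2\psi^{1-\gamma}$. Since $0<\psi^\gamma\le\rho(q)\le\delta_0$, this contradicts (2.8).

Now let $z$ be close to $x^*$, and let $(x_0,y_0)$ be a point of $G$ nearest to $(z,F(z))$. Then $\|x_0-z\|\le R(z)$ and $\psi_0\le(1+L)R(z)$, where $L$ is a local Lipschitz constant of $F$. Applying (2.10) with $t=\psi_0^\gamma/\kappa$ yields

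$$\operatorname{dist}(z,X^*)\le R(z)+\kappa^{-1}(1+L)^\gamma R(z)^\gamma .$$

Since $R(z)\le1$ near $x^*$, this proves (1.2). □

**Theorem 2.8.** *Let Assumption* 2.1 *hold, let* $d\ge1$, *and let* $F:\mathbb R^n\times\mathbb R^d\to\mathbb R^m$ *be of class* $C^{d+1}$. *For almost every* $P\in\mathcal P_{d+1}$, *the problems*

$$\big(x,\ F(x,p)+P(x)\big)\in G,\qquad p\in\mathbb R^d,$$

*have the following properties.*

(a) *For every* $p$, *a Hölderian local error bound of order* $1/(d+1)$ *holds at every solution.*

(b) *For* $1\le j\le d$, *the set of* $p$ *for which the bound of order* $1/j$ *fails at some solution has Hausdorff dimension at most* $d-j$.

**Proof.** By Lemma 2.7, the bound of order $1/j$ can fail only at a solution whose $j$-jet lies in $\mathcal B_j$. Both assertions follow from Lemma 2.4. □

The order in (a) cannot be increased.

**Proposition 2.9.** *Let* $m=n$, $G=\mathbb R^n\times\{0\}$, *and*

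$$F^0(x,p)=\Big(x_1^{d+1}+\sum_{i=1}^dp_ix_1^{i-1},\ x_2,\dots,x_n\Big).$$

*Every family* $F$ *that is sufficiently* $C^{d+1}$*-close to* $F^0$ *on the closed unit ball has a member with a zero at which* (1.2) *fails for all* $\gamma>1/(d+1)$.

**Proof.** Near the origin, the last $n-1$ equations determine $(x_2,\dots,x_n)=\chi(x_1,p)$, where $\chi$ is $C^{d+1}$-small. Substitution into the first component gives a function $h(x_1,p)$ that is $C^{d+1}$-close to $F^0_1$.

For $F=F^0$, the map

$$(x_1,p)\mapsto(h,\partial_{x_1}h,\dots,\partial_{x_1}^dh)$$

has a nonsingular zero at the origin. So for nearby $F$ it has a zero $(x_1^*,p^*)$ near the origin, and $\partial_{x_1}^{d+1}h\ne0$ there. The corresponding zero of $F_{p^*}$ is isolated. At the point $(x_1^*+t,\chi(x_1^*+t,p^*))$, with $t$ small, the residual is $O(|t|^{d+1})$ and the distance to the solution set is at least $|t|$. □

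Perturbations of high degree are also needed. Every polynomial of degree at most $d-1$ is absorbed by the parameters of the family $e^{-1/x^2}+\sum_{i=1}^dp_ix^{i-1}$, which contains a member with no Hölderian bound.

For optimization problems, it suffices to perturb the objective. Below, $\partial$ denotes the limiting subdifferential.

**Corollary 2.10.** *Let* $\varphi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ *be proper, lower semicontinuous, and definable. Let* $d\ge0$, *and let* $f:\mathbb R^n\times\mathbb R^d\to\mathbb R$ *be* $C^{d+2}$. *For almost every real polynomial* $P$ *of degree at most* $d+2$, *every function* $h=f(\cdot,p)+P+\varphi$ *has the following property. For each* $x^*$ *with* $h(x^*)<\infty$, *there is* $c>0$ *such that*

$$\operatorname{dist}(0,\partial h(x))\ge c\max\Big\{\|x-x^*\|^{d+1},\ |h(x)-h(x^*)|^{\frac{d+1}{d+2}}\Big\}$$

*whenever* $(x,h(x))$ *is near* $(x^*,h(x^*))$. *In particular,* $h$ *has Kurdyka-Łojasiewicz exponent* $(d+1)/(d+2)$.

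**Proof.** Let $G$ be the epigraph of $\varphi$. By Lemma 2.4, the family $t-f(x,p)-P(x)$, with the $d+1$ parameters $(p,t)$, is generic for almost every $P$. Fix $p$ and $x^*$, and let $F$ be the member with $t=h(x^*)$. Then $x^*$ solves (1.1).

Let $\zeta$ be a Fréchet subgradient of $h$ at $x$. Then $\xi=\zeta+\nabla F(x)$ is a Fréchet subgradient of $\varphi$. So $(\xi,-1)$ is a Fréchet normal to $G$ at $(x,\varphi(x))$, and it is orthogonal to the stratum there. Thus $q=(x,\varphi(x),\xi,1)\in\mathcal N$, with

$$w_F(q)=h(x^*)-h(x),\qquad g_F(q)=-\zeta.$$

Lemma 2.6 with $j=d+2$ gives the asserted lower bound for $\|\zeta\|$. The bound extends to limiting subgradients by taking limits. □

## 3 An error bound that is uniform in the parameters

In this section, we study how the constant depends on $p$. A uniform bound requires some restriction: for small $p>0$, the equation $x^2+p=0$ has points of small residual but no solution. We show that small detached sets of approximate solutions are the only obstruction.

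The main step is to turn an arc of nearly singular approximate solutions into an arc of exactly singular solutions by a small change of the jet. For $P\in\mathcal P_j$, $z\in\mathbb R^n$, and $M,r,\theta>0$, let $W=W(P,z,M,r,\theta)$ be the set of $x$ with $\|x-z\|\le Mr$ that satisfy the following condition.

- If $\dim G>m$: some $q=(x,y,\xi,\eta)\in\mathcal N$ has $\|w_P(q)\|\le\theta r^j$ and $\|g_P(q)\|\le\theta r^{j-1}$.
- If $\dim G\le m$: some $(x,y)\in G$ has $\|P(x)-y\|\le\theta r^j$.

**Lemma 3.1.** *Under Assumption* 2.1, *for all* $j$ *and* $M$ *there is a constant* $C_M$, *independent of* $P,z,r,\theta$, *with the following property. If* $r\le1$ *and the projection of* $W$ *to some coordinate axis contains an open interval of length* $r$, *then some* $x_0\in W$ *satisfies*

$$\operatorname{dist}(\mathcal J_jP(x_0),\mathcal B_j)\le C_M\theta. \tag{3.1}$$

**Proof.** We may assume that the axis is the first one and that the interval is $(s,s+r)$.

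*Case 1:* $\dim G>m$. For $t\in(0,1)$, choose $q(t)$ as in the definition of $W$, with $x(t)\in W$ and $x_1(t)=s+rt$. By (O3), the choice can be made definable jointly in $t$ and the data $(P,z,r,\theta,s)$. The functions

$$\frac{x(t)-z}r,\qquad\eta(t),\qquad a(t)=\frac{w_P(q(t))}{\theta r^j},\qquad b(t)=\frac{g_P(q(t))}{\theta r^{j-1}} \tag{3.2}$$

form a definable family and are bounded by $\max\{M,1\}$.

By (O4), there is a subinterval on which these functions are $C^j$, the coordinates of their derivatives up to order $j$ are monotone, and $(x(t),y(t))$ stays in one stratum. Its length is bounded below independently of the data.

If $|\sigma|\le C$ on an interval of length $\ell$ and $\sigma'$ is monotone, then $|\sigma'|\le6C/\ell$ on the middle third. This follows from the mean value theorem on the two outer thirds. Using this fact $j$ times, we find an interior point at which all derivatives of (3.2) up to order $j$ are bounded independently of the data.

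Shift $t$ so that this point is $t=0$. Put $x_0=x(0)$ and $\phi(t)=(x(t)-x_0)/r$, so that $\phi_1(t)=t$. For $u$ near $0\in\mathbb R^n$, define

$$A(u)=a(u_1)+\langle b(u_1),\,u-\phi(u_1)\rangle\,\eta(u_1).$$

Then $A(\phi(t))=a(t)$. At the point $\phi(t)$, we have $\langle\eta,A'e_l\rangle=b_l$ for the coordinate vectors $e_l$ with $l\ge2$. By (2.2), we also have

$$\langle\eta,A'\dot\phi\rangle=\langle\eta,\dot a\rangle=\langle b,\dot\phi\rangle.$$

Since $\dot\phi,e_2,\dots,e_n$ form a basis, $A'(\phi(t))^T\eta(t)=b(t)$. Consequently, the $C^j$ map

$$\hat F(x)=P(x)-\theta r^jA\big((x-x_0)/r\big) \tag{3.3}$$

satisfies $w_{\hat F}(q(t))=0$ and $g_{\hat F}(q(t))=0$ for all small $t$. It is therefore $j$-degenerate at $x_0$.

For $0\le k\le j$, the $k$th derivatives of $P$ and $\hat F$ at $x_0$ differ by $\theta r^{j-k}A^{(k)}(0)$. These derivatives of $A$ are bounded independently of the data, which proves (3.1).

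*Case 2:* $\dim G\le m$. Choose $(x(t),y(t))\in G$ in the same way, and put $a(t)=(P(x(t))-y(t))/(\theta r^j)$. Apply the derivative estimate to $(x(t)-z)/r$ and $a(t)$, and define $\hat F$ by (3.3) with $A(u)=a(u_1)$. Then $\hat F(x(t))=y(t)$.

On the tangent space of the stratum at $(x(t),y(t))$, consider the linear map

$$(v_1,v_2)\mapsto\hat F'(x(t))v_1-v_2\in\mathbb R^m.$$

It vanishes at the nonzero vector $(\dot x,\dot y)$, and its domain has dimension at most $m$. So some unit vector $\eta$ is orthogonal to its range. With $\xi=\hat F'(x(t))^T\eta$, we obtain a point of $\mathcal N$ at which $w_{\hat F}$ and $g_{\hat F}$ vanish. Again $\hat F$ is $j$-degenerate at $x_0$, and (3.1) follows as in Case 1. □

**Theorem 3.2.** *Let Assumption* 2.1 *hold, let* $F$ *be a* $C^{d+1}$ *family that satisfies* (2.7), *and let* $K\subset\mathbb R^n\times\mathbb R^d$ *be compact. There is a constant* $C$ *with the following property. Suppose that* $\varepsilon>0$, *that* $\Gamma$ *is connected,* $\Gamma\times\{p\}\subset K$, *and* $R_p\le\varepsilon$ *on* $\Gamma$. *Then*

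$$\operatorname{diam}\Gamma\le C\varepsilon^{\frac1{d+1}}\qquad\text{or}\qquad\sup_{x\in\Gamma}\operatorname{dist}(x,X_p^*)\le C\varepsilon^{\frac1{d+1}}. \tag{3.4}$$

*In particular, the second inequality holds whenever* $\Gamma$ *contains a solution. If* $\dim G\le m$, *the first inequality always holds.*

**Proof.** Put $j=d+1$. We first fix the constants. By (O4), the coordinate projections of the sets $W$ have at most $\nu$ connected components, where $\nu$ is independent of $(P,z,M,r,\theta)$. Put

$$M=\nu^n(\sqrt n+4)+3.$$

By (2.7), there is $\Delta>0$ such that the jets $\mathcal J_jF_p(z)$, $(z,p)\in K$, have distance at least $\Delta$ from $\mathcal B_j$. Choose $\theta\in(0,1]$ with $C_M\theta<\Delta/2$. Let $L$ bound $\|F_p'(x)\|$ for $\|x-z\|\le1$ and $(z,p)\in K$.

For $(z,p)\in K$, let $P$ be the Taylor polynomial of degree $j$ of $F_p$ at $z$, regarded as a function of $x$. By uniform continuity of the derivatives, there is $r_0\in(0,1/M]$, independent of $(z,p)$, such that

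$$\|F_p(x)-P(x)\|\le\tfrac\theta2r^j,\quad\|F_p'(x)-P'(x)\|\le\tfrac\theta2r^{j-1},\quad\operatorname{dist}(\mathcal J_jP(x),\mathcal B_j)\ge\tfrac\Delta2 \tag{3.5}$$

whenever $r\le r_0$ and $\|x-z\|\le Mr$. By Lemma 3.1, no coordinate projection of $W$ then contains an interval of length $r$. Hence $W$ is covered by at most $\nu^n$ boxes of diameter at most $\sqrt n\,r$.

Given $\varepsilon$, define $r$ by $(1+L)\varepsilon=\theta r^j/4$. If $r>r_0$, the first inequality in (3.4) holds for large $C$, because $K$ is bounded. It also holds if $\operatorname{diam}\Gamma\le2Mr$. So assume that $r\le r_0$ and $\operatorname{diam}\Gamma>2Mr$. Take any $z\in\Gamma$, with the associated $P$ and $W$.

Since $\Gamma$ is connected, the function $\|\cdot-z\|$ takes every value in $[0,Mr]$ on $\Gamma$. Its values at points within distance $2r$ of $W$ lie in a set of measure at most $\nu^n(\sqrt n+4)r=(M-3)r$. Thus some $x'\in\Gamma$ satisfies

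$$\|x'-z\|\le(M-2)r,\qquad\operatorname{dist}(x',W)>2r. \tag{3.6}$$

Let $(x_0,y_0)$ be a point of $G$ nearest to $(x',F_p(x'))$. With $\psi(x,y)=\|F_p(x)-y\|$, we have

$$\|x_0-x'\|\le\varepsilon\le r,\qquad\psi(x_0,y_0)\le\theta r^j/4.$$

If $\dim G\le m$, then (3.5) gives $x_0\in W$, contrary to (3.6). This proves the last assertion.

If $\dim G>m$, minimize $\psi+\frac\theta2r^{j-1}\|x-x_0\|$ over the points of $G$ with $\|x-x_0\|\le r$. Comparison with $(x_0,y_0)$ shows that a minimizer $(x,y)$ satisfies $\psi\le\theta r^j/4$ and $\|x-x_0\|\le r/2$. If $\psi>0$, then Lemma 2.5 with $\gamma=1$ and (3.5) give $x\in W$, again contrary to (3.6). Therefore $x\in X_p^*$, and $\operatorname{dist}(z,X_p^*)\le Mr$. Since $z\in\Gamma$ was arbitrary, the second inequality in (3.4) follows. □

The condition $\dim G\le m$ holds for square systems of equations. It also holds for variational inequalities over definable closed convex sets, since $(x,y)\mapsto x-y$ maps the graph of $-N_C$ bijectively onto $\mathbb R^n$.

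**Corollary 3.3.** *Let Assumption* 2.1 *hold with* $\dim G\le m$, *and let* $F$ *be a generic* $C^{d+1}$ *family. Every continuous map* $p\mapsto x(p)\in X_p^*$ *on an open subset of* $\mathbb R^d$ *is locally Hölder continuous with exponent* $1/(d+1)$.

**Proof.** Let $p,p'$ lie in a closed ball $U$ in the domain, and let $\Gamma$ be the image of the segment $[p,p']$. Put $K=x(U)\times U$, and let $L$ bound $\|\partial F/\partial p\|$ on $K$. Then $R_p\le L\|p-p'\|$ on $\Gamma$. Theorem 3.2 gives $\|x(p)-x(p')\|\le C(L\|p-p'\|)^{1/(d+1)}$. □

## 4 Convergence rate of the MLM method

In this section, $G=\mathbb R^n\times\{0\}$. We apply Lemma 2.7 to Algorithm 2.1 of [5] with exponent $\alpha=1$. The summation argument is the usual one for Łojasiewicz inequalities; compare [3,24]. Write $F_k=F(x_k)$, $J_k=J(x_k)$, and $f_k=\|F_k\|$.

**Algorithm 4.1.** Choose $x_1\in\mathbb R^n$, $\mu_1>\underline\mu>0$, $0<\omega_0\le\omega_1\le\omega_2<1$, and $a_1>1>a_2>0$. For $k=1,2,\dots$, perform the following steps.

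Step 1. Stop if $J_k^TF_k=0$. Otherwise put $\lambda_k=\mu_kf_k$ and $A_k=(J_k^TJ_k+\lambda_kI)^{-1}J_k^T$, and compute

$$u_k=-A_kF_k,\qquad y_k=x_k+u_k,\qquad v_k=-A_kF(y_k).$$

Step 2. Compute $\varrho_k=\mathrm{Ared}_k/\mathrm{Pred}_k$, where

$$\mathrm{Ared}_k=f_k^2-\|F(y_k+v_k)\|^2,$$

$$\mathrm{Pred}_k=f_k^2-\|F_k+J_ku_k\|^2+\|F(y_k)\|^2-\|F(y_k)+J_kv_k\|^2.$$

If $\varrho_k\ge\omega_0$, accept the step and put $x_{k+1}=y_k+v_k$. Otherwise put $x_{k+1}=x_k$.

Step 3. Put $\mu_{k+1}=a_1\mu_k$ if $\varrho_k<\omega_1$, put $\mu_{k+1}=\max\{a_2\mu_k,\underline\mu\}$ if $\varrho_k>\omega_2$, and put $\mu_{k+1}=\mu_k$ otherwise.

**Assumption 4.2.** For some $j\ge2$, the map $F$ is $C^j$, $F(x^*)=0$, and $F$ is not $j$-degenerate at $x^*$. We put $\gamma=1/j$.

**Lemma 4.3.** *Under Assumption* 4.2, *there are* $\delta,\bar f,c_4,c_5>0$ *and* $\bar\mu\ge\mu_1$ *with the following property. If* $\|x_k-x^*\|\le\delta$, $0<f_k\le\bar f$, *and* $\mu_k\le\bar\mu$, *then* $J_k^TF_k\ne0$ *and* $\mu_{k+1}\le\bar\mu$. *If the step is accepted, then also*

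$$f_k-f_{k+1}\ge c_4f_k^{2-2\gamma},\qquad\|x_{k+1}-x_k\|\le c_5(f_k^\gamma-f_{k+1}^\gamma). \tag{4.1}$$

**Proof.** Take $\delta$ and $\kappa$ from Lemma 2.7. Let $L$ be a Lipschitz constant of $J$ on the ball of radius $2\delta$ about $x^*$. All steps considered below have length $O(\sqrt{f_k})$, so we can choose $\bar f\le\min\{1,\delta\}$ such that they stay in this ball. The constants $c_1,c_2,c_3$ below depend only on $L$ and $\underline\mu$.

Since $\|A_k\|\le1/(2\sqrt{\lambda_k})$, we obtain successively

$$\|u_k\|^2\le\frac{f_k}{4\underline\mu},\qquad\|F(y_k)\|\le f_k+\frac L2\|u_k\|^2\le c_1f_k,\qquad D_k:=\|u_k\|^2+\|v_k\|^2\le c_2f_k.$$

For any $b$, the vector $s=-A_kb$ satisfies $\|b\|^2-\|b+J_ks\|^2=\|J_ks\|^2+2\lambda_k\|s\|^2$. The two linearization errors

$$F(y_k)-F_k-J_ku_k\qquad\text{and}\qquad F(y_k+v_k)-F(y_k)-J_kv_k$$

have norm at most $LD_k$, and the two linearized residuals have norm at most $c_1f_k$. Hence

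$$\mathrm{Pred}_k\ge2\mu_kf_kD_k,\qquad|\mathrm{Ared}_k-\mathrm{Pred}_k|\le c_3f_kD_k. \tag{4.2}$$

Define

$$\bar\mu=\max\Big\{\mu_1,\frac{a_1c_3}{2(1-\omega_1)}\Big\},\qquad\beta=\min\Big\{\frac1\kappa,\frac\kappa{L+2\bar\mu}\Big\}.$$

Since $\gamma\le1/2$ and $f_k\le1$, Lemma 2.7 applies with $t=\beta f_k^{1-\gamma}$. It gives $h$ with $\|h\|\le t$ and

$$\|F(x_k+h)\|\le f_k^{1-\gamma}(f_k^\gamma-\kappa t).$$

Therefore $\|F_k+J_kh\|\le f_k-\beta(\kappa-L\beta/2)f_k^{2-2\gamma}\le f_k$, and

$$\|F_k+J_kh\|^2+\lambda_k\|h\|^2\le f_k^2-\tfrac12\kappa\beta f_k^{3-2\gamma}.$$

The vector $u_k$ minimizes the left side over $h$. So $J_k^TF_k\ne0$ and

$$\mathrm{Pred}_k\ge\tfrac12\kappa\beta f_k^{3-2\gamma}. \tag{4.3}$$

By (4.2), $|\varrho_k-1|\le c_3/(2\mu_k)$. Thus $\varrho_k<\omega_1$ implies $a_1\mu_k\le\bar\mu$, and $\mu_{k+1}\le\bar\mu$ in every case.

For an accepted step, $2f_k(f_k-f_{k+1})\ge\mathrm{Ared}_k\ge\omega_0\mathrm{Pred}_k$. With (4.3), this proves the first inequality in (4.1) for $c_4=\omega_0\kappa\beta/4$. With (4.2), it gives $f_k-f_{k+1}\ge\omega_0\underline\mu D_k$. Multiplying these two lower bounds and using the concavity of $t^\gamma$, we obtain

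$$\sqrt{c_4\omega_0\underline\mu D_k}\le f_k^{\gamma-1}(f_k-f_{k+1})\le\gamma^{-1}(f_k^\gamma-f_{k+1}^\gamma).$$

Since $\|x_{k+1}-x_k\|\le\sqrt{2D_k}$, the second inequality in (4.1) follows. □

**Theorem 4.4.** *Under Assumption* 4.2, *let* $x_1$ *be sufficiently close to* $x^*$. *Then Algorithm* 4.1 *either stops at a solution or converges to a solution* $\hat x$. *If* $j=2$, *the convergence is R-linear. If* $j\ge3$, *then*

$$\|F_k\|=O\big(k^{-j/(j-2)}\big),\qquad\|x_k-\hat x\|=O\big(k^{-1/(j-2)}\big).$$

**Proof.** Assume that $f_1\le\bar f$ and $\|x_1-x^*\|+c_5f_1^\gamma\le\delta$. By induction and (4.1), Lemma 4.3 applies as long as $f_k>0$. So the algorithm can stop only at a solution.

Suppose that it does not stop. The second inequality in (4.1) shows that $x_k$ converges to some $\hat x$ and that $\|x_k-\hat x\|\le c_5f_k^\gamma$. Each rejection multiplies $\mu_k$ by $a_1$, so the number of consecutive rejections is bounded.

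If $j=2$, each accepted step gives $f_{k+1}\le(1-c_4)f_k$. If $j\ge3$, put $\sigma=1-2\gamma$. Each accepted step then gives

$$f_{k+1}^{-\sigma}-f_k^{-\sigma}\ge\sigma f_k^{-\sigma-1}(f_k-f_{k+1})\ge\sigma c_4,$$

so that $f_k=O(k^{-1/\sigma})$. In both cases $F(\hat x)=0$, and the stated rates follow. □

**Corollary 4.5.** *Let* $F:\mathbb R^n\times\mathbb R^d\to\mathbb R^m$ *be* $C^{d+1}$, $d\ge1$. *For almost every* $P\in\mathcal P_{d+1}$, *every* $p$, *and every starting point sufficiently close to a zero of* $F_p+P$, *Algorithm* 4.1 *applied to* $F_p+P$ *stops at or converges to a zero. The iterates converge R-linearly if* $d=1$, *and with error* $O(k^{-1/(d-1)})$ *if* $d\ge2$.

**Proof.** By Lemma 2.4, Assumption 4.2 holds at every zero with $j=d+1$. Apply Theorem 4.4. □

The Powell singular function, which motivates [5], satisfies $\|F(x)\|\ge c\|x\|^2$ near its zero. It is therefore not 2-degenerate there, and Theorem 4.4 gives R-linear convergence from a full neighborhood.

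## 5 Conclusion

For any closed definable set $G$, every member of a generic $C^{d+1}$ family of problems (1.1) with $d$ parameters has a Hölderian local error bound of order $1/(d+1)$. This order is sharp. On compact sets, the constant is uniform in the parameters along connected sets of approximate solutions that contain a solution. Thus, in generic families, a smaller order requires more parameters, however large the dimension and however complicated the set $G$.

Genericity here refers to polynomial perturbations of degree at most $d+1$. The results do not determine the order within narrower classes, such as problems with affine data, and we do not claim that the rates in Section 4 are optimal.
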